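\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Accelerated convergence guarantees for ADAM in non-convex optimization and a separation from the Heavy-Ball method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De, Mukherjee and Ullah proved that deterministic ADAM with a very small momentum parameter $\beta_1$ reaches an $\eps$-critical point of a smooth non-convex function in $O(\eps^{-6})$ steps. Later analyses lowered this to $O(\eps^{-2})$, the rate of gradient descent. We show that ADAM is faster than that when $\beta_1$ is close to $1$ and the Hessian is Lipschitz. With constant parameters, and with no restarts or averaging, one of its iterates is $\eps$-critical within $\tilde O(d^{1/8}\eps^{-7/4})$ steps in dimension $d$. If all coordinates share one second-moment estimate, the factor $d^{1/8}$ disappears and the bound is optimal among deterministic first-order methods up to logarithms.

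We also prove that the pre-conditioner is needed for this rate. The Heavy-Ball method takes $\Omega(\eps^{-15/8})$ steps for every choice of constant parameters, already in the plane. When the parameters of ADAM must work in all dimensions at once, its exact worst-case complexity is $\Theta(\eps^{-15/8})$.
\end{abstract}

\section{Introduction}

A basic task in non-convex optimization is to find an $\eps$-critical point of a function $f:\R^d\to\R$, that is, a point with $\norm{\nabla f(x)}\le\eps$. Gradient descent does so in $O(\eps^{-2})$ steps if $\nabla f$ is Lipschitz, and no dimension-free improvement is possible under that assumption alone \cite{CDHS20}. Two modifications of gradient descent are used throughout machine learning. The Heavy-Ball method (HB, Algorithm \ref{alg:hb}) \cite{Polyak} moves along a running average of the gradients. ADAM (Algorithm \ref{alg:adam}) \cite{KB} also divides each coordinate of this average by a running root mean square.

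Momentum is known to help once the Hessian is Lipschitz too. The rate $\tilde O(\eps^{-7/4})$ was obtained by combining Nesterov's method with negative curvature steps \cite{CDHS17,JNJ}, and the logarithms were removed by restarting and averaging \cite{LL,MT}. Randomized and restart-free methods have since been designed to reach the same rate \cite{Her,US}. Zhou \cite{Zhou} proved that the exponent $7/4$ is optimal in high dimension.

The theory of ADAM has stopped short of these rates. De, Mukherjee and Ullah \cite[Theorem 3.4]{DMU} bounded the running time of deterministic ADAM by $O(\eps^{-6})$, assuming bounded gradients and taking $\beta_1=O(\eps)$. Their experiments favoured $\beta_1=0.99$, and they asked both for faster rates and for an analysis with $\beta_1$ near $1$. Subsequent work on deterministic ADAM and its close variants allows larger momentum and weaker smoothness, and reaches $O(\eps^{-2})$; see \cite{BB,Wang,VSB}. For the stochastic setting, which is not treated here, see \cite{Def,Zhang,LRJ}. To our knowledge, no global bound better than $O(\eps^{-2})$ has been proved for ADAM without convexity or a gradient domination condition.

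\paragraph{A summary of our contributions}
\begin{itemize}
\item We prove a run-time bound for ADAM that improves as $\beta_1\to1$ and does not assume bounded gradients (Theorem \ref{thm:main}). For Lipschitz Hessians it gives $\tilde O(d^{1/8}\eps^{-7/4})$ (Theorem \ref{thm:74}), and also $O(\eps^{-15/8})$ with no dependence on $d$ (Theorem \ref{thm:158}). The algorithm is the one in \cite{DMU} with a constant step size. As in that paper, the guarantee concerns the gradient at an actual iterate.
\item We prove that HB needs $\Omega(\eps^{-15/8})$ steps in dimension two, however its constant parameters are tuned (Theorem \ref{thm:lower}). So ADAM is polynomially faster than HB in every fixed dimension $d\ge2$. The same examples show that the exponent $15/8$ in the dimension-free bound is sharp.
\end{itemize}

\begin{remark}
The closest analysis is that of Okamura, Marumo and Takeda \cite{OMT}. They obtain the exponent $7/4$ for a time average of the Heavy-Ball differential equation, and leave open both discretization and the removal of the average. Goujaud, Taylor and Dieuleveut \cite{GTD} showed that discrete HB can cycle, and that it does not accelerate on strongly convex functions. A separation between ADAM and HB of a different kind, on the logistic loss, is in \cite{VSB}. Our energy function combines the pre-conditioned kinetic energy of \cite{BB} with the trapezoid inequality used in \cite{MT}. The new ingredients are Lemma \ref{lem:bern}, the argument of subsection \ref{sec:local}, and the lower bound.
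\end{remark}

\section{Notations and Pseudocodes}

Norms are Euclidean norms and their operator norms. Throughout, $\Delta$ is a finite upper bound on $f(x_1)-\inf f$.

\begin{definition}{\bf $L$-smoothness and the Hessian modulus}
We call $f\in C^2(\R^d)$ $L$-smooth if $\norm{\nabla^2f}\le L$ everywhere. Its Hessian modulus is
\[\omega(r)=\sup\{\norm{\nabla^2f(x)-\nabla^2f(y)}:\norm{x-y}\le r\}.\]
The Hessian is $\rho$-Lipschitz if $\omega(r)\le\rho r$ for all $r$.
\end{definition}

We always have $\omega\le2L$ and $\norm{\nabla f}^2\le2L(f-\inf f)$. Subdividing a segment gives $\omega(yr)\le(1+y)\omega(r)$ for $y\ge0$.

\begin{definition}{\bf Blocks}
Fix a partition of the $d$ coordinates into $b$ blocks. For a vector $g_t$, we write $g_{t,i}$ for its part in block $i$.
\end{definition}

Algorithm \ref{alg:adam} keeps one second-moment estimate per block. \emph{Standard ADAM is the case $b=d$}, which is Algorithm 3 of \cite{DMU} with $\alpha_t=\alpha$. The case $b=1$ is usually called ADAM-Norm. One proof covers all $b$.

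\begin{algorithm}[H]
\caption{Heavy-Ball}\label{alg:hb}
\begin{algorithmic}[1]
\State {\bf Input:} $x_1$, $\eta>0$, $\beta_1\in[0,1)$. {\bf Initialize:} $m_0=0$.
\For{$t=1,2,\ldots$}
\State $m_t=\beta_1m_{t-1}+(1-\beta_1)\nabla f(x_t)$
\State $x_{t+1}=x_t-\eta m_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{ADAM}\label{alg:adam}
\begin{algorithmic}[1]
\State {\bf Input:} $x_1$, $\alpha>0$, $\xi>0$, $\beta_1,\beta_2\in[0,1)$. {\bf Initialize:} $m_0=0$, $v_0=0$.
\For{$t=1,2,\ldots$}
\State $g_t=\nabla f(x_t)$
\State $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
\State $v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)\norm{g_{t,i}}^2$ for $i=1,\ldots,b$
\State $x_{t+1,i}=x_{t,i}-\alpha\,m_{t,i}/(\sqrt{v_{t,i}}+\xi)$ for $i=1,\ldots,b$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\theta=1-\beta_1$ and $\ell=\log(1/\theta)$. For ADAM we put $\eta=\alpha/\xi$.

\section{Convergence Guarantees for ADAM}

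We begin with the general statement, from which both accelerated rates follow by a choice of parameters.

\begin{theorem}{\bf ADAM with large momentum converges to criticality (Proof in subsections \ref{sec:pre}--\ref{sec:local})}\label{thm:main}
There are absolute constants $\theta_0,c_0\in(0,1)$ and $C$ with the following property. Let $f$ be $L$-smooth with Hessian modulus $\omega$, and let $\eps>0$. Run Algorithm \ref{alg:adam} with $1-\theta_0\le\beta_1\le\beta_2<1$, and put
\[S=\min\Big\{\alpha\sqrt{b\theta/(1-\beta_2)},\ 4\sqrt{\theta\eta\Delta}\Big\}.\]
Suppose that
\[\text{(H1) }\theta\eta L\le\frac{c_0}{\ell^9},\qquad
\text{(H2) }\eta\,\omega(S)\le\frac1{30},\qquad
\text{(H3) }\eta\,\omega(\eta\eps)\le\theta^2,\qquad
\text{(H4) }\xi\ge\frac{\ell\eps}{\theta^2}.\]
Then $\norm{\nabla f(x_t)}\le\eps$ for some
\[t\le C\Big(\frac{\Delta}{\eta\eps^2}+\frac\ell\theta\Big).\]
\end{theorem}

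\begin{remark}
For any fixed small $\theta$, the choice $\eta=\theta^2/(2L)$ satisfies (H1)--(H3) on every $L$-smooth function. This recovers the known rate $O(\eps^{-2})$. The gain comes from (H1), which permits $\eta$ to be nearly $1/\theta$ times the step size of gradient descent. At that value the main term is $O(\theta\ell^9L\Delta/\eps^2)$. Conditions (H2) and (H3) say how small the regularity of the Hessian then allows $\theta$ to be.
\end{remark}

The proof shows that $S$ bounds the length of every step. The first entry of $S$ is the bound enforced by the pre-conditioner, and it leads to the exponent $7/4$.

\begin{theorem}{\bf Acceleration of ADAM - the version with exponent $7/4$ (Proof in subsection \ref{sec:rates})}\label{thm:74}
Let $f$ be $L$-smooth with $\rho$-Lipschitz Hessian. Suppose that $\eps^3\le\rho\Delta^2$ and that $\tau=\rho\eps\sqrt b/L^2$ is below a suitable absolute constant. With $\ell_*=\log(1/\tau)$, set
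\[\beta_1=\beta_2=1-\frac{\tau^{1/4}}{\ell_*^4},\qquad
\xi=\frac{\ell_*\eps}{(1-\beta_1)^2},\qquad
\alpha=\frac{c_0\,\xi}{L\tau^{1/4}\ell_*^5}.\]
Then Algorithm \ref{alg:adam} has $\norm{\nabla f(x_t)}\le\eps$ for some
\[t=O\big(b^{1/8}\,\Delta L^{1/2}\rho^{1/4}\,\eps^{-7/4}\,\ell_*^5\big),\]
with an absolute implied constant.
\end{theorem}

For small $\eps$ and unrestricted dimension, every deterministic first-order method needs $\Omega(\Delta L^{1/2}\rho^{1/4}\eps^{-7/4})$ queries on this class \cite{Zhou}. So for $b=1$ the bound is optimal in all four parameters, up to the logarithm. We make no such claim in low dimension, where quasi-Newton methods are faster \cite{JMP}.

The second entry of $S$ does not involve $b$. It shows that standard ADAM beats $\eps^{-2}$ uniformly in the dimension, for any fixed shift $\xi$.

\begin{theorem}{\bf Acceleration of ADAM - the version free of the dimension (Proof in subsection \ref{sec:rates})}\label{thm:158}
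Let $f$ be $L$-smooth with $\rho$-Lipschitz Hessian, let $\xi>0$, and let $\eps$ be sufficiently small in terms of $L,\rho,\Delta,\xi$ only. Set
\[1-\beta_1=\frac1{11}\Big(\frac{\eps^3}{\rho\Delta^2}\Big)^{1/8},\qquad
\alpha=\frac{(1-\beta_1)\xi}{\sqrt{\rho\eps}}.\]
Then for all $d$, $b$ and $\beta_2\in[\beta_1,1)$, Algorithm \ref{alg:adam} has $\norm{\nabla f(x_t)}\le\eps$ for some $t=O(\Delta^{5/4}\rho^{5/8}\eps^{-15/8})$.
\end{theorem}

\section{Comparison to the Heavy-Ball Method}

Letting $\xi\to\infty$ with $\eta$ fixed turns ADAM into HB, so the bound of Theorem \ref{thm:158} holds for HB as well. The next theorem shows that HB can do no better.

\begin{theorem}{\bf The exponent $15/8$ is sharp (Proof in Appendix \ref{sec:lower})}\label{thm:lower}
Given $L,\rho,\Delta>0$, there is $c_1>0$ such that the following holds for all sufficiently small $\eps$. Call $f$ \emph{hard} for an algorithm started at $0$ if $f$ is $L$-smooth, has $\rho$-Lipschitz Hessian, satisfies $f(0)-\inf f\le\Delta$, and $\norm{\nabla f(x_t)}>\eps$ for all $t\le c_1\eps^{-15/8}$.
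\begin{enumerate}
\item[(a)] For every $\eta>0$ and $\beta_1\in[0,1)$, HB has a hard function on $\R^2$.
\item[(b)] For all $\alpha,\xi>0$ and $\beta_1,\beta_2\in[0,1)$, standard ADAM has a hard function in some dimension $d$.
\end{enumerate}
\end{theorem}

\begin{remark}
With an aggressive tuning, HB can gather enough speed to jump over small ripples of $f$. It then lands on a downward slope at every step and never descends. The pre-conditioner caps the speed and so excludes this behaviour. In part (b) the gradient is spread over so many coordinates that the cap has no effect.
\end{remark}

\section{Conclusion}

With $\beta_1$ close to $1$, deterministic ADAM is an accelerated method for non-convex functions with Lipschitz Hessian. In fixed dimension it is provably faster than the same momentum scheme without a pre-conditioner. The parameters depend on the problem constants, and the absolute constants in the proof are far too large to certify a particular value such as $\beta_1=0.99$. We do not know the best dependence on $d$ in Theorem \ref{thm:74}, whether its logarithms are needed, or whether acceleration survives at $\xi=0$.

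\appendix

\section{Proofs of convergence of ADAM}

In the appendices, $\lesssim$ and $O(\cdot)$ hide absolute constants only. We assume $\theta\le1/10$ and write $\beta=\beta_1$, $\lambda=1-\beta_2\le\theta$ and $c=\theta\eta L$.

Let $\varphi(y)=\xi/(\xi+\sqrt y)$, and let $A_t$ be the diagonal matrix equal to $a_{t,i}=\varphi(v_{t,i})$ on block $i$. Let $D_t=A_{t-1}-\beta A_t$, with entries $\delta_{t,i}$. Put
\[u_t=A_tm_t,\qquad s_t=x_{t+1}-x_t=-\eta u_t,\qquad q_t=\theta g_t=m_t-\beta m_{t-1}.\]
The symmetric matrices $H_t=\int_0^1\nabla^2f(x_t+rs_t)\,dr$ satisfy
\begin{equation}\label{eq:H}
q_{t+1}-q_t=-\theta\eta H_tu_t,\qquad \norm{H_t}\le L,\qquad
\norm{H_t-H_{t-1}}\le\omega(\max\{\norm{s_t},\norm{s_{t-1}}\}).
\end{equation}
Finally, define
\[K_t=\ip{m_t}{A_tm_t},\qquad X_t=\ip{m_{t-1}}{D_tm_{t-1}},\qquad Y_t=\ip{q_t}{D_tq_t},\qquad Z_t=X_t+Y_t.\]

In the energy estimate, $X_t$ will measure dissipation and $Y_t$ will measure discretization error. The difficulty is that the pre-conditioner can drop abruptly, so the weights $D_t$ are irregular. Subsection \ref{sec:pre} shows that the error is nevertheless a small fraction of recent values of $Z_t$. Subsection \ref{sec:energy} deduces a bound on $\sum Z_t$, which makes the momentum small on average. Subsection \ref{sec:local} passes from small momentum to a small gradient.

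\subsection{Controlling the pre-conditioner}\label{sec:pre}

\begin{lemma}\label{lem:pre}
For all $t\ge1$ and all blocks $i$, the following hold.
\begin{enumerate}
\item[(a)] $\sqrt{\beta_2}\,a_{t,i}\le a_{t-1,i}$, \ $\theta a_{t,i}/3\le\delta_{t,i}\le1$, \ and $|a_{t,i}-a_{t-1,i}|\le2\delta_{t,i}$.
\item[(b)] $\norm{u_t}^2\le K_t\le6Z_t/\theta$ \ and $\ip{g_t}{A_tg_t}\le3Z_t/\theta^3$.
\item[(c)] $\norm{s_t}\le\alpha\sqrt{b\theta/\lambda}$.
\item[(d)] If $1\le j\le t$, $\theta(t-j)\le1/2$ and $\norm{g_{j,i}}\ge\norm{g_{t,i}}/4$, then $\delta_{t,i}\lesssim\delta_{j,i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the block index in (a) and (d).

(a) The first claim follows from $v_t\ge\beta_2v_{t-1}$. It gives $\delta_t\ge\sqrt\beta(1-\sqrt\beta)a_t\ge\theta a_t/3$, and clearly $\delta_t\le1$. Also $a_{t-1}-a_t\le\delta_t$ and $a_t-a_{t-1}\le(1-\sqrt\beta)a_t\le2\delta_t$.

(b) Use $A_t^2\preceq A_t\preceq3D_t/\theta$ and $m_t=\beta m_{t-1}+q_t$.

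(c) By Jensen's inequality and $\beta\le\beta_2$, we have $\norm{m_{t,i}}^2\le\theta\sum_{j\le t}\beta^{t-j}\norm{g_{j,i}}^2\le(\theta/\lambda)v_{t,i}$.

(d) Let $\psi(y,h)=\varphi(y)-\varphi(y+h)$. Since $\varphi$ is convex and decreasing, $\psi$ is decreasing in $y$, and it is increasing and concave in $h$ with $\psi(y,0)=0$. Integrating $|\varphi'(y/4)|\le8|\varphi'(y)|$ gives $\psi(y/4,h/4)\le2\psi(y,h)$. Now write
\[\delta_t=\big[\varphi(v_{t-1})-\beta\varphi(\beta_2v_{t-1})\big]+\beta\psi(\beta_2v_{t-1},\lambda\norm{g_t}^2).\]
The bracket lies between $\theta\varphi(v_{t-1})/2$ and $\theta\varphi(v_{t-1})$. Since $v_{t-1}\ge\beta^{t-j}v_{j-1}\ge v_{j-1}/4$, it is at most four times the bracket at time $j$. With $y=\beta_2v_{j-1}$ and $h=\lambda\norm{g_j}^2$, the other term satisfies
\[\psi(\beta_2v_{t-1},\lambda\norm{g_t}^2)\le\psi(y/4,16h)\le64\,\psi(y/4,h/4)\le128\,\psi(y,h).\qedhere\]
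\end{proof}

Let $B\ge20$ be an absolute integer, to be fixed in the next proof. Put
\[k=\lceil\ell\rceil,\qquad n=Bk,\qquad N=4k^2n.\]
By (H1), choosing $c_0$ and $\theta_0$ small in terms of $B$ ensures that
\begin{equation}\label{eq:small}
cN^3\le1/B,\qquad\theta N^5\le1/B.
\end{equation}
In particular $\beta^N\ge1/2$ and $\theta N+4cN^2\le1/4$.

We will use Markov's inequality for polynomials \cite[Chapter 5]{BE}. It states that a real polynomial of degree at most $k$, bounded in absolute value by $M$ on an interval of length $N$, has derivative bounded by $2k^2M/N$ on that interval.

\begin{lemma}\label{lem:bern}
If $t>N$ and $\norm{s_j}\le S$ for all $j<t$, then
\[Y_t\le\frac1{10(N+1)}\sum_{j=t-N}^tZ_j.\]
\end{lemma}

\begin{proof}
Let $\mathcal I=\{t-N,\ldots,t\}$ and $Z=\sum_{j\in\mathcal I}Z_j$. For a sequence of vectors $y$ on $\mathcal I$, write $\norm y_{\mathcal I}^2=\sum_{j\in\mathcal I}\norm{y_j}^2$. Let $\dist_r(y)$ be the distance in this norm from $y$ to the vector polynomials in $j$ of degree at most $r$. No hidden constant in this proof depends on $B$.

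\paragraph{Step 1: freezing the coefficients.}
Let $j<p$ belong to $\mathcal I$. Unrolling the recursion for $m$ gives
\[\norm{m_{j,i}}\le2\Big(\norm{m_{p-1,i}}+\sum_{j<l<p}\norm{q_{l,i}}\Big).\]
For $j<l<p$ we have
\[\delta_{p,i}\norm{q_{l,i}}^2\lesssim\delta_{p,i}\norm{q_{p,i}}^2+\delta_{l,i}\norm{q_{l,i}}^2.\]
This is immediate if $\norm{q_{l,i}}\le\norm{q_{p,i}}$, and follows from Lemma \ref{lem:pre}(d) otherwise. By Cauchy--Schwarz, $\ip{m_j}{D_pm_j}\lesssim N^2Z_p+NZ$. Since $(a_{t,i}-a_{j,i})^2\le|a_{t,i}-a_{j,i}|\le2\sum_{p=j+1}^t\delta_{p,i}$, it follows that
\[\norm{(A_t-A_j)m_j}^2\lesssim N^2Z.\]

Put $H=H_{t-1}$ and $\tilde u_j=A_tm_j$. For $t-N\le j<t$, equation \eqref{eq:H} reads
\[q_{j+1}-q_j=-\theta\eta H\tilde u_j+e_j,\qquad
e_j=\theta\eta\big[H(A_t-A_j)m_j+(H-H_j)u_j\big].\]
Set $e_t=0$. By (H2), $\norm{H-H_j}\le N\omega(S)\le N/\eta$. Also $A_t\preceq2A_j$. Using Lemma \ref{lem:pre}(b), we get
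\begin{equation}\label{eq:e}
\norm e_{\mathcal I}^2\lesssim(c^2N^3+\theta N^2)Z,\qquad\norm{\tilde u}_{\mathcal I}^2\lesssim Z/\theta.
\end{equation}

\paragraph{Step 2: the gradients are close to a polynomial in time.}
For $j\in\mathcal I$ we have
\[q_j=q_{t-N}+\sum_{l=t-N}^{j-1}(e_l-\theta\eta H\tilde u_l),\qquad
\tilde u_j=\tilde u_{t-N}+\sum_{l=t-N}^{j-1}(A_tq_{l+1}-\theta\tilde u_l).\]
Each partial-sum operator here has row and column sums at most $N$, hence norm at most $N$. It also raises the degree of a polynomial by at most one. Therefore
\[\dist_{r+1}(q)\le N\big(c\dist_r(\tilde u)+\norm e_{\mathcal I}\big),\qquad
\dist_{r+1}(\tilde u)\le N\big(\dist_r(q)+\theta\dist_r(\tilde u)\big),\]
and $\dist_0(q)\le N(c\norm{\tilde u}_{\mathcal I}+\norm e_{\mathcal I})$. So the numbers $\pi_r=\dist_r(\tilde u)+4N\dist_r(q)$ satisfy
\[\pi_0\le2\norm{\tilde u}_{\mathcal I}+4N^2\norm e_{\mathcal I},\qquad
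\pi_{r+1}\le\pi_r/4+4N^2\norm e_{\mathcal I}.\]
Iterate $k$ times. Using $16^{-k}\le\theta$, \eqref{eq:e} and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:dist}
\dist_k(q)^2\lesssim\theta N^{-2}\norm{\tilde u}_{\mathcal I}^2+N^2\norm e_{\mathcal I}^2
\lesssim(N^{-2}+c^2N^5+\theta N^4)Z\lesssim\frac Z{BN}.
\end{equation}

\paragraph{Step 3: a persistent gradient builds up momentum.}
Let $P$ be the polynomial attaining $\dist_k(q)$. Put $r_i^2=\sum_{j\in\mathcal I}\norm{q_{j,i}-P_i(j)}^2$, so that $\sum_ir_i^2=\dist_k(q)^2$. Fix a block $i$ and let $Q=\norm{q_{t,i}}$. If $Q\le8r_i$, then $\delta_{t,i}Q^2\le64r_i^2$.

Suppose instead that $Q>8r_i$. The maximum $M$ of $\norm{P_i}$ on the real interval $[t-N,t]$ is at least $7Q/8$. Choose a unit vector $\nu$ with $\ip\nu{P_i}=M$ at a maximizer. By Markov's inequality, $\ip\nu{P_i}\ge M/2$ on a closed subinterval of length $N/(4k^2)=n$. So there is a set $\mathcal J\subset\mathcal I$ of $n$ consecutive integers such that
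\[\ip\nu{q_{j,i}}\ge M/2-r_i\ge Q/4\qquad(j\in\mathcal J).\]
Lemma \ref{lem:pre}(d) gives $\delta_{t,i}\lesssim\delta_{j,i}$ for $j\in\mathcal J$.

Let $j_0=\min\mathcal J$. The $n$ numbers $\beta^{j_0-j}\ip\nu{m_{j-1,i}}$, $j\in\mathcal J$, increase by at least $Q/4$ from one to the next. Their squares therefore sum to at least $(Q/4)^2n(n^2-1)/12$. Since $\beta^{j_0-j}\le2$,
\[\delta_{t,i}Q^2\lesssim n^{-3}\sum_{j\in\mathcal I}\delta_{j,i}\norm{m_{j-1,i}}^2.\]

Now sum over the blocks. By \eqref{eq:dist} and $n^3=B^2N/4$,
\[Y_t\lesssim\dist_k(q)^2+n^{-3}Z\lesssim\frac Z{BN}.\]
The lemma follows by fixing $B$ large enough.
\end{proof}

\subsection{Bounding the total dissipation}\label{sec:energy}

\begin{lemma}\label{lem:energy}
Under (H1) and (H2), we have $\norm{s_t}\le S$ for all $t$, and $\sum_{t\ge1}Z_t\le20\,\theta\Delta/\eta$.
\end{lemma}

\begin{proof}
Define
\[E_t=f(x_t)-\inf f+\frac\eta2\ip{g_t}{u_{t-1}}+\frac\eta{2\theta}K_{t-1},\]
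so that $E_1\le\Delta$. Since $\frac\eta2|\ip{g_t}{u_{t-1}}|\le\frac1{4L}\norm{g_t}^2+\frac{c\eta}{4\theta}K_{t-1}$, we have
\begin{equation}\label{eq:Elow}
E_t\ge\frac12\big(f(x_t)-\inf f\big)+\frac\eta{4\theta}K_{t-1}.
\end{equation}

We argue by induction. Assume that $\norm{s_t}\le S$ for all $t\le T$, where $T\ge0$. For such $t$, integration by parts gives
\begin{align*}
f(x_{t+1})-f(x_t)-\tfrac12\ip{g_t+g_{t+1}}{s_t}
&=\int_0^1(\tfrac12-r)\,\ip{s_t}{[\nabla^2f(x_t+rs_t)-\nabla^2f(x_t)]s_t}\,dr\\
&\le\tfrac14\,\omega(S)\,\eta^2K_t\le\frac\eta{2\theta}\cdot\frac{Z_t}{10},
\end{align*}
by (H2) and Lemma \ref{lem:pre}(b). Expanding $q_t=m_t-\beta m_{t-1}$ gives the identity
\[\ip{q_t}{u_t+u_{t-1}}=K_t-\beta K_{t-1}+\ip{m_t}{D_tm_{t-1}}.\]
Its last term is $\beta X_t+\ip{q_t}{D_tm_{t-1}}\ge\frac9{10}X_t-\frac12Z_t\ge\frac25Z_t-Y_t$. Hence
\begin{equation}\label{eq:Estep}
E_{t+1}-E_t\le\frac\eta{2\theta}\Big(K_t-K_{t-1}-\ip{q_t}{u_t+u_{t-1}}+\frac{Z_t}{10}\Big)
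\le\frac\eta{2\theta}\Big(Y_t-\frac3{10}Z_t\Big).
\end{equation}

Lemma \ref{lem:bern} gives $\sum_{N<t\le T}Y_t\le\frac1{10}\sum_{t\le T}Z_t$. For $t\le N$ we have $\norm{q_t}\le2\norm{q_1}$. Indeed, if this holds before time $t$, then $\norm{m_j}\le2N\norm{q_1}$ for $j<t$, and \eqref{eq:H} gives $\norm{q_t-q_1}\le2cN^2\norm{q_1}\le\norm{q_1}$. Since $\norm{q_1}^2\le2\theta^2L\Delta$, we get $\frac\eta{2\theta}\sum_{t\le N}Y_t\le4cN\Delta\le\Delta$. Summing \eqref{eq:Estep} yields
\begin{equation}\label{eq:Esum}
E_{T+1}+\frac\eta{10\theta}\sum_{t\le T}Z_t\le2\Delta.
\end{equation}

By \eqref{eq:Elow}, $K_T\le8\theta\Delta/\eta$ and $\norm{g_{T+1}}^2\le8L\Delta$. As $\beta A_{T+1}\preceq A_T$,
\[\norm{s_{T+1}}\le\eta\sqrt{K_T}+\eta\theta\norm{g_{T+1}}\le(1+\sqrt c)\sqrt{8\theta\eta\Delta}\le4\sqrt{\theta\eta\Delta}.\]
Together with Lemma \ref{lem:pre}(c), this completes the induction. So \eqref{eq:Esum} holds for all $T$, and $E_{T+1}\ge0$ gives the second claim.
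\end{proof}

\subsection{Proving criticality of an iterate (Proof of Theorem \ref{thm:main})}\label{sec:local}

\begin{proof}
Let $\kappa\in(0,1)$ be a small absolute constant, chosen at the end, and put $\bar\eps=\kappa\eps$. No hidden constant below depends on $\kappa$.

\paragraph{Step 1: choosing a window with little dissipation.}
Let $\Phi_t=\sum_iv_{t,i}a_{t,i}$. By Lemma \ref{lem:pre}(a,b),
\begin{equation}\label{eq:Phi}
\Phi_t\le\sqrt{\beta_2}\,\Phi_{t-1}+3\lambda Z_t/\theta^3.
\end{equation}
Since $1-\sqrt{\beta_2}\ge\lambda/2$, this gives $\sum_t\Phi_t\le6\theta^{-3}\sum_tZ_t$.

Put $W=\lceil2\ell/(\kappa\theta)\rceil$ and let $T\ge4W$. For a centre $t_0\in\{W+1,\ldots,T-W\}$, define
\[t_\pm=t_0\pm W,\qquad w_t=\cosh^{-2}\big(\kappa\theta(t-t_0)\big),\qquad
\Psi(t_0)=\theta^2\Phi_{t_-}+\sum_{t=t_-}^{t_+}\Big(\sqrt{w_t}+\frac1\ell\Big)Z_t.\]
The coefficients of the $Z_t$ sum to $O(1/(\kappa\theta))$. By Lemma \ref{lem:energy}, the average of $\Psi$ over the centres is $O(\Delta/(\kappa\eta T))$. So for some
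\begin{equation}\label{eq:T}
T\lesssim\frac\Delta{\kappa^3\eta\eps^2}+\frac\ell{\kappa\theta}
\end{equation}
there is a centre with $\Psi(t_0)\le\bar\eps^2$. Fix this centre. From now on all indices lie in $[t_-,t_+]$.

Neighbouring weights are comparable, and
\[|w_{t+1}-w_t|\lesssim\kappa\theta w_t,\qquad|w_{t+1}-2w_t+w_{t-1}|\lesssim\kappa^2\theta^2w_t.\]
Within three steps of either end of the window, $w_t\lesssim\theta^4$.

\paragraph{Step 2: the pre-conditioner is nearly constant on the window.}
By \eqref{eq:Phi} and (H4), $\Phi_t\lesssim\ell\bar\eps^2/\theta^2\le(\kappa\theta\xi)^2$. Also $\xi^2(1-a_{t,i})^2=v_{t,i}a_{t,i}^2\le\Phi_t$. For small $\kappa$ it follows that
\[\norm{I-A_t}\lesssim\kappa\theta,\qquad A_t\succeq I/2,\qquad\sqrt{v_{t,i}}\lesssim\kappa\theta\xi.\]
Lemma \ref{lem:pre}(b) now gives $\norm{m_t}^2\lesssim Z_t/\theta$, so
\begin{equation}\label{eq:m}
\sum_t\sqrt{w_t}\,\norm{m_t}^2\lesssim\frac{\bar\eps^2}\theta,\qquad
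\max_t\norm{m_t}^2\lesssim\frac{\ell\bar\eps^2}\theta\le\kappa^2\theta^3\xi^2.
\end{equation}

For $t>t_-$ define
\[p_t=m_t-m_{t-1},\qquad y_t=\norm{p_t}+\theta\norm{m_t},\qquad
\Pi=\bar\eps^2+\frac1\theta\sum_{t>t_-}w_ty_t^2.\]
Both $\theta\norm{m_{t-1}}$ and $\theta\norm{g_t}=\norm{\beta p_t+\theta m_t}$ are at most $y_t$. Since $\sum_{t>t_-}w_t\gtrsim1/\theta$,
\begin{equation}\label{eq:goal}
\min_t\norm{g_t}^2\lesssim\Pi.
\end{equation}
It remains to prove $\Pi\lesssim\bar\eps^2$, for which we need two more estimates.

The recursion for $v$ gives
\[\norm{A_t-A_{t-1}}\le\frac1\xi\max_i|\sqrt{v_{t,i}}-\sqrt{v_{t-1,i}}|
\lesssim\frac{\sqrt\theta\,\norm{g_t}}\xi+\kappa\theta^2.\]
Write $u_t-u_{t-1}-p_t=(A_t-I)p_t+(A_t-A_{t-1})m_{t-1}$. The second bound in \eqref{eq:m} then yields
\begin{equation}\label{eq:du}
\norm{u_t-u_{t-1}-p_t}\lesssim\kappa\theta\norm{p_t}+\kappa\theta^2\big(\norm{g_t}+\norm{m_{t-1}}\big)\lesssim\kappa\theta y_t.
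\end{equation}
Next, the sequence $w_t\norm{m_t}^2$ is $O(\bar\eps^2)$ at $t_-$, and it changes by $O(w_ty_t^2/\theta)$ between times $t-1$ and $t$. Therefore
\begin{equation}\label{eq:sup}
\max_tw_t\norm{m_t}^2\lesssim\Pi.
\end{equation}

\paragraph{Step 3: a second energy identity.}
Let
\[z_t=p_{t+1}-\beta p_t=q_{t+1}-q_t=-\theta\eta H_tu_t,\qquad J_t=\ip{u_{t+1}}{z_t}.\]
Because the matrices $H_t$ are symmetric,
\[J_t-J_{t-1}=\ip{u_{t+1}-u_{t-1}}{z_t}-\zeta_t,\qquad
\zeta_t=\theta\eta\ip{u_{t-1}}{(H_t-H_{t-1})u_t}.\]
Substitute \eqref{eq:du} and $z_t=\frac{1+\beta}2(p_{t+1}-p_t)+\frac\theta2(p_{t+1}+p_t)$. This gives
\begin{equation}\label{eq:second}
\frac\theta2\norm{p_{t+1}+p_t}^2=J_t-J_{t-1}-\frac{1+\beta}2\big(\norm{p_{t+1}}^2-\norm{p_t}^2\big)+\zeta_t+O\big(\kappa\theta(y_t^2+y_{t+1}^2)\big).
\end{equation}
Multiply by $w_t$ and sum over $t_-+2\le t\le t_+-1$. We estimate each term using $\sum w_ty_t^2\le\theta\Pi$. Every boundary term from summation by parts is $O(\theta^4\max_t\norm{m_t}^2)=O(\theta^2\bar\eps^2)$.

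\begin{itemize}
\item The last term of \eqref{eq:second} contributes $O(\kappa\theta^2\Pi)$. After one summation by parts, so does the difference of squares, apart from boundary terms.
\item Let $R_t=\ip{u_t}{p_t}$, so that $|R_t|\le y_t^2/\theta$. Then
\[J_t=R_{t+1}-R_t-\ip{u_{t+1}-u_t}{p_t}+\theta\ip{u_{t+1}}{p_t}=R_{t+1}-R_t+O(y_t^2+y_{t+1}^2).\]
Sum by parts twice for the terms in $R$, and once for the remainder. Apart from boundary terms, $\sum w_t(J_t-J_{t-1})$ is
\[O\Big(\kappa^2\theta^2\sum w_t|R_t|+\kappa\theta\sum w_ty_t^2\Big)=O(\kappa\theta^2\Pi).\]
\item Let $M_t=\max\{\norm{m_t},\norm{m_{t-1}}\}$. By \eqref{eq:H} and (H3),
\[|\zeta_t|\le\theta\eta\,\omega(\eta M_t)M_t^2\le\theta^3(1+M_t/\bar\eps)M_t^2.\]
By \eqref{eq:m}, \eqref{eq:sup} and $\Pi\ge\bar\eps^2$, we get $\sum w_t|\zeta_t|\lesssim\theta^2\bar\eps\sqrt\Pi$.
\end{itemize}
Dividing by $\theta^2$, we conclude that
\begin{equation}\label{eq:pp}
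\frac1\theta\sum_tw_t\norm{p_{t+1}+p_t}^2\lesssim\kappa\Pi+\bar\eps\sqrt\Pi.
\end{equation}

\paragraph{Step 4: excluding oscillations of period two.}
We have the identity
\[2(1+\beta)p_t=(p_{t+1}+p_t)+\beta(p_t+p_{t-1})-(z_t-z_{t-1}).\]
By \eqref{eq:H}, \eqref{eq:du} and (H2),
\[\norm{z_t-z_{t-1}}\le c\norm{u_t-u_{t-1}}+\theta\eta\,\omega(S)\norm{m_{t-1}}\le y_t.\]
Since $2(1+\beta)\ge3$, it follows that
\[y_t\lesssim\norm{p_{t+1}+p_t}+\norm{p_t+p_{t-1}}+\theta\norm{m_t}.\]
Square this, multiply by $w_t/\theta$ and sum. The indices within three steps of the ends contribute $O(\bar\eps^2)$ to $\Pi$. By \eqref{eq:m} and \eqref{eq:pp},
\[\Pi\lesssim\bar\eps^2+\kappa\Pi+\bar\eps\sqrt\Pi.\]
For small $\kappa$ this gives $\Pi\lesssim\bar\eps^2=\kappa^2\eps^2$. Choose $\kappa$ small enough that \eqref{eq:goal} then implies $\min_t\norm{g_t}\le\eps$. The bound on the running time is \eqref{eq:T}.
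\end{proof}

\subsection{Proving the accelerated rates (Proofs of Theorems \ref{thm:74} and \ref{thm:158})}\label{sec:rates}

\begin{proof}[Proof of Theorem \ref{thm:74}]
For small $\tau$ we have $\theta\le\theta_0$ and $\ell=\ell_*/4+4\log\ell_*\le\ell_*$. So (H4) holds, and $\theta\eta L=c_0\ell_*^{-9}$ gives (H1). Since $S\le\eta\xi\sqrt b$,
\[\eta\,\omega(S)\le\eta^2\rho\xi\sqrt b=\frac{c_0^2}{\ell_*}\le\frac1{30},\qquad
\frac{\eta\,\omega(\eta\eps)}{\theta^2}\le\frac{\eta^2\rho\eps}{\theta^2}=\frac{c_0^2}{\ell_*^2\sqrt b}\le1.\]
These are (H2) and (H3). Theorem \ref{thm:main} gives $t\lesssim\ell_*^5(\Delta L\tau^{1/4}\eps^{-2}+\tau^{-1/4})$. The first term in the parentheses equals $b^{1/8}\Delta L^{1/2}\rho^{1/4}\eps^{-7/4}$. It dominates the second because $\eps^3\le\rho\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:158}]
Put $\Lambda=\Delta\sqrt\rho\,\eps^{-3/2}$, so that $\theta=\Lambda^{-1/4}/11$ and $\eta=\theta/\sqrt{\rho\eps}$. Condition (H3) is immediate. Condition (H2) holds because
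\[(\eta\rho S)^2\le16\,\theta\eta^3\rho^2\Delta=16\,\theta^4\Lambda=16/11^4<1/900.\]
For fixed $L,\rho,\Delta$, both $\theta\eta L$ and $\eps/\theta^2$ are constant multiples of $\eps^{1/4}$. So (H1), (H4) and $\theta\le\theta_0$ hold for small $\eps$. Theorem \ref{thm:main} gives $t\lesssim(\Lambda+\ell)/\theta\lesssim\Lambda^{5/4}$.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{Proving the bound for Heavy-Ball (Proof of Theorem \ref{thm:lower}(a))}

\begin{proof}
Let $\beta=\beta_1$ and $T=\eps^{-15/8}$. Here $\theta$ may be any number in $(0,1]$. It suffices to construct $f$ with
\[\norm{\nabla^2f}\lesssim\eps^{1/8},\qquad\omega(r)\lesssim r,\qquad f(0)-\inf f\lesssim1,\qquad
\norm{\nabla f(x_t)}>\eps\ \text{ for }t\le T.\]
Indeed, multiplying $f$ by a small constant and dividing $\eta$ by the same constant leaves the iterates unchanged. For small $\eps$ this meets the prescribed $L,\rho,\Delta$, at the cost of a constant factor in $\eps$.

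Call $U$ \emph{tame} if $\norm{\nabla U}$, $\norm{\nabla^2U}$ and the Lipschitz constant of $\nabla^2U$ are all $O(1)$. We take $f(x)=R^3U(x/R)$ with $U$ tame and $R\lesssim\eps^{1/8}$. This gives the two smoothness bounds, and $\nabla f(x)=R^2\nabla U(x/R)$. The points $y_t=x_t/R$ obey
\begin{equation}\label{eq:hb}
y_{t+1}-(1+\beta)y_t+\beta y_{t-1}=-\theta\eta R\,\nabla U(y_t),\qquad y_0=y_1=0.
\end{equation}

In the first three cases below, $U$ depends on one coordinate only. As long as $U'(y_t)=-1$, the steps are $\sigma_t=y_{t+1}-y_t=\eta R(1-\beta^t)$, which do not decrease with $t$.

\paragraph{The ripple function.}
Suppose that $\sigma_t\ge1$ for some $t$, and let $t_1$ be the first such index. Put $U'=-1$ on $(-\infty,y_{t_1}]$, and
\[U'(z)=-\cos\big(2\pi\lfloor\sigma_t\rfloor(z-y_t)/\sigma_t\big)\qquad\text{for }z\in[y_t,y_{t+1}],\ t\ge t_1.\]
At every junction $U'=-1$ and $U''=0$, and all periods lie in $[1,2)$. So $U$ is tame, and HB sees the derivative $-1$ forever. Since $U'$ integrates to zero over each period, $f(0)-\inf f\le R^3t_1$.

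\paragraph{Case 1: $\eta\le\eps^{-1/8}$.}
Take $R=2\sqrt\eps$. Let $U'=-1$ on $(-\infty,\eta RT]$, and let $U'$ rise smoothly to $0$ over the next unit interval and stay there. The first $T$ iterates lie on the linear part, and $f(0)-\inf f\le R^3(\eta RT+1)\lesssim1$.

\paragraph{Case 2: $\eta>\eps^{-1/8}$ and $\theta\ge\eps^{3/8}$.}
Take $R=2\eps^{1/8}$ and use the ripple function. Here $\eta R\ge2$, so $t_1\le\lceil1/\theta\rceil$ and $R^3t_1\lesssim1$.

\medskip
In the remaining cases $\eta>\eps^{-1/8}$ and $\theta<\eps^{3/8}$. Let $\nu$ be a small absolute constant, and put
\[R_0=\sqrt\eps/\nu^2,\qquad h=\sqrt{\theta\eta R_0},\qquad\mu=\theta/h=\sqrt{\theta/(\eta R_0)}\le\nu.\]

\paragraph{Case 3: $h>\nu$.}
Take $R=R_0/\nu^2$. Then $\sigma_1=h^2/\nu^2>1$, so the ripple function works with $t_1=1$.

\paragraph{Case 4: $h\le\nu$.}
Take $R=R_0$. We build a planar trajectory whose velocity keeps turning, so that the gradient stays large while little energy is lost.

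Fix a smooth unit-speed curve $\Gamma:[-2,\infty)\to\R^2$ that is bounded, has bounded derivatives of each order, and satisfies
\[\Gamma(r)=(r,0)\ \text{ for }r\le4,\qquad\Gamma_1(r)\ge1\ \text{ for }r\ge1.\]
For example, $\Gamma$ may leave the initial segment and then run around a circle forever. Fix also a smooth cutoff $\chi$ equal to $1$ for $r\le3$ and to $0$ for $r\ge4$.

The function $P(r)=r/\mu-\beta(1-\beta^{r/h})/\mu^2$ satisfies
\[P(-h)=P(0)=0,\qquad P(r+h)-(1+\beta)P(r)+\beta P(r-h)=h^2.\]
Moreover $P''(r)=\beta(\theta^{-1}\log\beta)^2\exp(r\mu\,\theta^{-1}\log\beta)$ and $\theta=h\mu\le\nu^2$. Hence $P(r)-r^2/2$ and its first five derivatives are $O(\nu)$ on $[-2,4]$. Define
\begin{align*}
\gamma(r)&=\int_0^r\Gamma+\chi(r)\big(P(r)-r^2/2\big)\,(1,0),\\
F(r)&=-h^{-2}\big[\gamma(r+h)-(1+\beta)\gamma(r)+\beta\gamma(r-h)\big]\qquad(r\ge0).
\end{align*}
With $G(r)=\gamma(r+h)-\gamma(r)=O(h)$, we can write
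\begin{equation}\label{eq:F}
F(r)=-h^{-2}\big[G(r)-G(r-h)\big]-\mu h^{-1}G(r-h).
\end{equation}
So $F=-\Gamma'+O(\nu)$, and the first three derivatives of $F$ are $O(1)$. Fix $\nu$ small enough that $\norm F\ge1/2$ everywhere and $\gamma_1'\ge1/2$ on $[1,\infty)$. On $[0,2]$ we have $F=(-1,0)$ and $\gamma=(P,0)$, with $P$ increasing.

For $r\ge1$ we may use $z=\gamma_1(r)$ as the parameter. Set
\[Y(z)=\gamma_2(r),\qquad a(z)=F_2(r),\qquad\phi(z)=\int_0^r\ip F{\gamma'}.\]
For $r\in[1,2]$ these equal $0$, $0$ and $-z$. Extend them by the same formulas to all smaller $z$. Then
\[U(z,w)=\phi(z)+a(z)\sin\big(w-Y(z)\big)\]
is tame. At the point $\gamma(r)$, for every $r\ge0$, we have $\partial_wU=F_2$ and $\partial_zU=\phi'-aY'=F_1$. Hence $y_t=\gamma((t-1)h)$ solves \eqref{eq:hb}, and $\norm{\nabla f(x_t)}\ge R^2/2>\eps$.

It remains to bound the decrease of $\phi$. Shifting the variable of integration gives
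\[\int_0^r\ip{G(s)-G(s-h)}{\gamma'(s)}\,ds=-\int_0^r\ip{G(s)}{G'(s)}\,ds+O(h^2)=O(h^2).\]
By \eqref{eq:F}, $|\phi(\gamma_1(r))|\lesssim1+\mu r$, which is at most $1+\theta T$ for $r\le hT$. Finally, cut $\phi'$ off smoothly to zero over the unit interval that follows $z=\gamma_1(hT)$. This keeps $U$ tame and does not affect the first $T$ iterates or their gradients. We obtain
\[f(0)-\inf f\lesssim R^3(1+\theta T)\lesssim\eps^{3/2}\big(1+\eps^{3/8-15/8}\big)\lesssim1.\qedhere\]
\end{proof}

\subsection{Proving the bound for ADAM (Proof of Theorem \ref{thm:lower}(b))}

\begin{proof}
Let $f$ be the hard function constructed above for HB with $\eta=\alpha/\xi$ and the given $\beta_1$. Its gradient is bounded. For even $d$, let $Q$ be the $d\times2$ matrix with the orthonormal columns
\[(1,1,\ldots,1)/\sqrt d\qquad\text{and}\qquad(1,-1,\ldots,1,-1)/\sqrt d.\]
Run standard ADAM on $\tilde f(x)=f(Q^\top x)$, which satisfies the same bounds $L,\rho,\Delta$.

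Every coordinate of $\nabla\tilde f$ is at most $\sqrt{2/d}\,\sup\norm{\nabla f}$ in absolute value. So $\sup_t\norm{I-A_t}\to0$ as $d\to\infty$. The projections $\hat x_t=Q^\top x_t$ and $\hat m_t=Q^\top m_t$ satisfy
\[\hat m_t=\beta_1\hat m_{t-1}+\theta\nabla f(\hat x_t),\qquad
\hat x_{t+1}=\hat x_t-\eta\,(Q^\top A_tQ)\,\hat m_t.\]
By induction on $t$, each $\hat x_t$ converges to the corresponding HB iterate as $d\to\infty$. Also $\norm{\nabla\tilde f(x_t)}=\norm{\nabla f(\hat x_t)}$. The finitely many strict inequalities from part (a) therefore hold for ADAM once $d$ is large enough.
\end{proof}

\end{document}
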